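# When does feedback improve the Hessian estimate of a stochastic Newton method?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The stochastic Newton algorithms N-RDSA-3-IH and N-SPSA-3-IH of [1], and Spall's N-SPSA-4-IH [2], combine a zero-mean feedback term with variance-optimal averaging weights. We ask how many iterations pass, in dimension $N$, before the feedback pays off. For strictly convex quadratics we find the logarithm of this break-even time, with its leading constant. The time is at least exponential in $N^{3/4}$ for the first algorithm and in $N$ for the other two. With high probability, every eigenvalue of the Hessian estimate is exponentially large in modulus for exponentially many iterations, during which the Newton iterate stalls. No choice of perturbation law removes the mean-square transient from Spall's feedback rule. A polynomial delay of the feedback does remove it.**

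***Index Terms*—Stochastic approximation, RDSA, SPSA, Hessian estimation, control variates, least singular value.**

## I. Introduction

In simulation optimization one seeks

$$x^*=\arg\min_{x\in\mathbb R^N}f(x) \tag{1}$$

from noisy values of $f$. Second-order simultaneous perturbation methods [3], [4], [5] form a crude Hessian estimate from three or four values, and average these estimates over the iterations.

Spall [2] refined the average in two ways. He predicted the perturbation error from the current average and subtracted it, and he chose the weights that minimize the effect of noise. Reddy, Prashanth and Bhatnagar [1] carried both refinements to methods with three evaluations. Their feedback term for RDSA is of a new kind, since it cancels only the cross-talk between diagonal and off-diagonal entries. The guarantees in [1], [2] are asymptotic, with $N$ fixed.

Later work gives a fast implementation for high dimensions [6], avoids feedback through deterministic perturbations [7], and analyses other Hessian estimators [8], [9], [10]. To our knowledge, nobody has asked *when* the average with feedback overtakes the same average without it.

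The answer depends on one number $\rho$, listed in Table I. Let the perturbation sizes decay as $n^{-\varsigma}$.

(i) For $\varsigma<1/8$, the break-even time is
$$\exp\Big((\pi+o(1))\,\frac{1-4\varsigma}{1-8\varsigma}\,\sqrt\rho\Big).$$
It is doubly exponential at $\varsigma=1/8$, and infinite for $1/8<\varsigma<1/4$ and large $N$ (Theorem 2).

(ii) Without noise, delaying the feedback by order $\rho$ iterations makes it beneficial at once. A delay of order $\rho/\log N$ is necessary for a polynomial break-even time. With noise, a polynomial delay still suffices (Theorem 3).

(iii) With these weights, every linear estimator with boundedly many evaluations, i.i.d. perturbations and exact feedback has a worst-case transient exponential in $N$ (Theorem 4).

(iv) With high probability the whole spectrum of the estimate explodes and the optimization stalls, even for $f(x)=\frac12\|x-x^*\|^2$ (Theorem 9 and Corollary 10).

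TABLE I: The feedback gain $\rho$. Here $\kappa$ is the kurtosis of the RDSA perturbation minus one.

| Algorithm | $\rho$ | Order of $\sqrt\rho$ |
|---|---|---|
| N-RDSA-3-IH | $\sqrt{(1+1/\kappa)N^3/2}$ | $N^{3/4}$ |
| N-SPSA-3-IH | $N^2$ | $N$ |
| N-SPSA-4-IH | $N^2/2$ | $N$ |

Exponential transients are familiar for stochastic gradient descent with oversized steps. They appear in the upper bounds of Moulines and Bach [11], and Yang et al. [12] prove a lower bound on a one-dimensional deterministic example. Here the estimate is exactly unbiased at every step, and the growth comes only from fluctuations. Also, a large norm does not by itself stop a Newton step. We must bound the least singular value of a matrix martingale driven by possibly discrete perturbations. The Gaussian step of that argument is a variant of a result of Nie [13]. The closest positive results are those of Leventhal and Lewis [14] and Stich et al. [15], for a noise-free rank-one update with a constant step.

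## II. Second-order RDSA and SPSA with feedback

Let $\mathbb S$ be the space of symmetric $N\times N$ matrices, with Frobenius norm $\|\cdot\|$. Write $X_D$ and $X_O$ for the diagonal and off-diagonal parts of $X$, and $s_{\min}$ for the least singular value. Starting from $\overline H_0=0$, all three algorithms iterate

$$x_{n+1}=x_n-a_n\Upsilon(\overline H_n)^{-1}\widehat\nabla f(x_n),\tag{2}$$
$$\overline H_n=(1-b_n)\overline H_{n-1}+b_n\big(\widehat H_n-\Psi_n(\overline H_{n-1})\big),\qquad b_n=\frac{\delta_n^4}{\sum_{k=1}^n\delta_k^4}.\tag{3}$$

Here $\delta_n$ is the perturbation size and $\Upsilon$ returns a positive definite matrix. We describe the other terms for a quadratic $f$ with Hessian $H$. We write $y(\cdot)$ for a noisy value and often omit the index $n$.

*a) **Hessian estimate**:* In each case $\widehat H_n=q_nM_n$ with $q_n=\ell_n(H)+\zeta_n$, where $\ell_n$ is linear and $\zeta_n$ collects the noise.

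For N-RDSA-3, normalize the perturbation $d$ by $\mathbb Ed_i^2=1$, which only rescales $\delta_n$. Put $\eta_i=d_i^2-1$, $\kappa=\mathbb E\eta_i^2$ and $\mu=\mathbb Ed_i^3$. Then $q=[y(x+\delta d)+y(x-\delta d)-2y(x)]/\delta^2$ and
$$\ell(X)=d^\intercal Xd,\qquad M_{ii}=\eta_i/\kappa,\qquad M_{ij}=d_id_j/2\quad(i\ne j).$$

Both SPSA methods use two sign vectors $\Delta,\widehat\Delta$. We symmetrize their estimates as in [2], so $M=\frac12(\Delta\widehat\Delta^\intercal+\widehat\Delta\Delta^\intercal)$.

- For N-SPSA-3, $q$ is half the second difference quotient along $\Delta+\widehat\Delta$, and $\ell(X)=\frac12(\Delta+\widehat\Delta)^\intercal X(\Delta+\widehat\Delta)$.
- For N-SPSA-4, $q$ is the mixed difference quotient on the points $x\pm\delta\Delta$ and $x\pm\delta\Delta+\widehat\delta\widehat\Delta$, with $\widehat\delta/\delta$ fixed, and $\ell(X)=\Delta^\intercal X\widehat\Delta$.

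In all cases $\mathbb E[\ell(X)M]=X$. Expanding the square shows that $Q(X):=\mathbb E\,\ell(X)^2$ equals

$$\begin{cases}(\operatorname{tr}X)^2+\kappa\|X_D\|^2+2\|X_O\|^2&\text{(N-RDSA-3)},\\ (\operatorname{tr}X)^2+\|X_O\|^2+\|X\|^2&\text{(N-SPSA-3)},\\ \|X\|^2&\text{(N-SPSA-4)}.\end{cases}\tag{4}$$

*b) **Feedback term**:* Following [1], [2],

$$\Psi(X)=\begin{cases}\ell(X_O)M_D+\ell(X_D)M_O&\text{(RDSA)},\\ \ell(X)M-X&\text{(SPSA)}.\end{cases}\tag{5}$$

Both have mean zero. We call the second form *exact feedback*, since at $X=H$ it is the entire perturbation error. The argument of $\Psi_n$ in (3) is the unprojected average, as in [1, (14)] and [6, Table 1].

*c) **Gradient estimate**:* It has the form

$$\widehat\nabla f(x_n)=\big(v_n^\intercal H(x_n-x^*)+\nu_n\big)v_n',\qquad \nu_n=\frac{\xi_n^+-\xi_n^-}{2\delta_n}.\tag{6}$$

Here $(v,v')$ is $(d,d)$, $(\Delta+\widehat\Delta,\Delta)$ or $(\Delta,\Delta)$, respectively, and $\xi_n^\pm$ is the noise at $x_n\pm\delta_nv_n$.

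*d) **Delay and break-even time**:* A run has *delay* $m\ge1$ if the feedback is omitted for $n\le m$. Since $\overline H_0=0$, the algorithms above have $m=1$. Let $\mathcal E_n=\mathbb E\|\overline H_n-H\|^2$, and let $\mathcal E_n^\circ$ be the same error when feedback is never used. The *break-even time* $n^*$ is the least $n\ge1$ such that $\mathcal E_k\le\mathcal E_k^\circ$ for all $k\ge n$, or $\infty$ if there is none.

## III. Mean-square analysis

We work under the following assumptions.

- **(C1)** $f$ is quadratic, with positive definite Hessian $H$ and $\|H\|\ge1$.
- **(C2)** The additive noise terms are i.i.d., centred and independent of the perturbations, and have all moments finite. They may be zero.
- **(C3)** The perturbation coordinates are i.i.d. across coordinates and iterations. For RDSA they are bounded and centred, with $\kappa>0$. For SPSA they are uniform signs.
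- **(C4)** $\delta_n=\delta_1n^{-\varsigma}$ with $0<\varsigma<1/4$.

Assumption (C3) covers the uniform and asymmetric Bernoulli laws of [1]. The laws and tuning constants are fixed, and $N$ is large. Constants $c,C>0$ may change from line to line but do not depend on $N,H,m,n$.

Put $\alpha=1-4\varsigma$, $w_n=n^{\alpha-1}$, $S_n=\sum_{k\le n}w_k$, and $\beta_n=w_n/S_{n-1}$ for $n\ge2$. Then $b_n=w_n/S_n$, and
$$n^\alpha\le S_n\le n^\alpha/\alpha,\qquad \alpha/n\le b_n\le\beta_n\le2/n,\qquad n\beta_n\to\alpha.$$
Also $\mathbb E\zeta_n^2=\sigma^2/w_n$ for a constant $\sigma\ge0$. Since $(\operatorname{tr}H)^2\ge\|H\|^2$, we have $\|H\|^2\le Q(H)\le CN\|H\|^2$.

Write $\|\cdot\|_p$ for $L^p$ norms. We use hypercontractivity [16, Section 3]: every polynomial $P$ of degree at most 8 in the variables of (C2) and (C3) satisfies $\|P\|_4\le C\|P\|_2$. By the Paley–Zygmund and Cauchy–Schwarz inequalities, for any random variable $R$ and constant $r$,

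$$\mathbb P\big(|P|\ge\tfrac12\|P\|_2\big)\ge c,\qquad \big|\mathbb E[RP^2]-r\,\mathbb EP^2\big|\le C\|R-r\|_2\,\mathbb EP^2.\tag{7}$$

Let $W_n=\widehat H_n-H-\Psi_n(H)$. This is the error left by an oracle that feeds back the true Hessian.

**Lemma 1.** ***(Gain of the feedback)*** *Under (C1)–(C4), there is a quadratic form $V$ on $\mathbb S$ such that, uniformly in $X$:*

*(a) $\mathbb EV(\Psi X)=(1+O(N^{-1/2}))\,\rho\,V(X)$.*

*(b) $cN^{-1/2}\|X\|^2\le V(X)\le CN\|X\|^2$ and $\mathbb E\|\Psi X\|^2\le CN^2V(X)$.*

*(c) $\mathbb EV(\widehat H_n-H)$ and $\mathbb EV(W_n)$ are at most $C\rho\,(Q(H)+\sigma^2/w_n)$.*

*(d) $G:=\mathbb E\|\widehat H_n-H\|^2-\mathbb E\|W_n\|^2$ does not depend on $n$, and $cN^2Q(H)\le G\le CN^2Q(H)$.*

*Proof.* *SPSA:* Take $V=Q$ and put $z=\Delta^\intercal\widehat\Delta$. Then $\operatorname{tr}M=z$, $\|M_D\|^2=N$ and $\|M\|^2=(N^2+z^2)/2$. By (4), $\|Q(M)-\rho\|_2=O(N)$ for both methods. Every quadratic form $P$ satisfies
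$$\mathbb EP(\Psi X)=\mathbb E[P(M)\ell(X)^2]-P(X).$$
Also $W_n=\zeta_nM_n$, so $G=\mathbb E\|\Psi H\|^2$. All four claims follow by taking $P=Q$ and $P=\|\cdot\|^2$ and using (7).

*RDSA:* Put $p=\ell(X_O)=2\sum_{j<k}X_{jk}d_jd_k$. For $i\ne j$, independence gives
$$\mathbb E[\eta_i\eta_jp^2]=4\kappa^2X_{ij}^2+8\mu^2\sum_{k\ne i,j}X_{ik}X_{jk}.$$
Summing, with $\mathbf 1$ the all-ones vector,

$$\kappa^2\,\mathbb E(\operatorname{tr}\Psi X)^2=\mathbb E\Big[p^2\sum_i\eta_i^2\Big]+(4\kappa^2-8\mu^2)\|X_O\|^2+8\mu^2\|X_O\mathbf 1\|^2.\tag{8}$$

By (7), the first term on the right is $2\kappa N(1+O(N^{-1/2}))\|X_O\|^2$. Define $u(X)=Q(X_D)$ and $v(X)=\mathbb Eu(\Psi X)$. Then $v$ depends only on $X_O$, and
$$v(X)=2(1+1/\kappa)N\big(1+O(N^{-1/2})\big)\|X_O\|^2+8\mu^2\kappa^{-2}\|X_O\mathbf 1\|^2.$$
In particular, $cN\|X_O\|^2\le v(X)\le CN\|X_O\|^2$.

We have $4\|M_O\|^2=(\sum d_i^2)^2-\sum d_i^4$ and $2(M_O\mathbf 1)_i=d_i\sum_{j\ne i}d_j$. Hence, with errors measured in $L^2$,
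$$\|M_O\|^2=\frac{N^2}4+O(N^{3/2}),\qquad \|M_O\mathbf 1\|^2=O(N^2),$$
$$\|M_D\|^2=\frac N\kappa+O(\sqrt N),\qquad u(M)=O(N).$$
Thus $\|v(M)-\rho^2\|_2=O(N^{5/2})$, and (7) gives
$$\mathbb Ev(\Psi X)=\mathbb E[v(M)\ell(X_D)^2]=(1+O(N^{-1/2}))\rho^2u(X).$$
So $V=u+v/\rho$ satisfies (a). Part (b) follows from the bounds on $v$ and from $\mathbb E\|\Psi X\|^2\le C(N^2u(X)+N\|X_O\|^2)$.

The matrices $\widehat H_n$ and
$$H+W_n=(\ell(H_D)+\zeta_n)M_D+(\ell(H_O)+\zeta_n)M_O$$
both have mean $H$. Since $\|V(M)\|_2=O(\rho)$ and $Q(H)=Q(H_D)+Q(H_O)$, (7) gives (c). When we subtract their second moments the noise cancels, and (7) leaves
$$G=\tfrac14N^2Q(H_D)+O(N^{3/2})\,Q(H).$$
Finally, $Q(H_O)\le2(\operatorname{tr}H)^2\le2Q(H_D)$, which proves (d). □

Set $Z_n=S_n(\overline H_n-H)$. For $n\le m$ its increments are $w_n(\widehat H_n-H)$. For $n>m$, recursion (3) becomes

$$Z_n=Z_{n-1}-\beta_n\Psi_nZ_{n-1}+w_nW_n.\tag{9}$$

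The matrix $Z_{n-1}$ is centred and independent of the centred pair $(\Psi_n,W_n)$. So every quadratic form $P$ satisfies

$$\mathbb EP(Z_n)=\mathbb EP(Z_{n-1})+\beta_n^2\,\mathbb EP(\Psi_nZ_{n-1})+w_n^2\,\mathbb EP(W_n).\tag{10}$$

Taking $P=\|\cdot\|^2$ separates the cost of feedback from the oracle's gain:

$$S_n^2(\mathcal E_n-\mathcal E_n^\circ)=L_n-G\sum_{k=m+1}^nw_k^2,\qquad L_n:=\sum_{k=m+1}^n\beta_k^2\,\mathbb E\|\Psi_kZ_{k-1}\|^2.\tag{11}$$

Let $\Pi^\pm_{m,n}=\prod_{k=m+1}^n\big(1+(1\pm CN^{-1/2})\rho\beta_k^2\big)$. By Lemma 1, $\mathbb EV(Z_m)\ge\mathbb EV(Z_1)\ge cN^{-1/2}G\ge\|H\|^2$. Taking $P=V$ in (10) therefore gives, for $n\ge m$,

$$\Pi^-_{m,n}\|H\|^2\le\mathbb EV(Z_n)\le C\rho\,\Pi^+_{m,\infty}\Big(Q(H)\sum_{k\le n}w_k^2+\sigma^2S_n\Big).\tag{12}$$

We bound $L_n$ below by its last term, and above by using $w_k\le1$ and $\sum_k\beta_k^2S_k<\infty$. For $n>m$ this yields

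$$N^{-C}\,\Pi^-_{m,n-1}\le L_n/\|H\|^2\le N^C\,\Pi^+_{m,\infty}.\tag{13}$$

**Theorem 2.** ***(Break-even time)*** *Assume (C1)–(C4) and $m=1$. As $N\to\infty$, uniformly in $H$ and in $n\ge\rho$,*
$$L_n=e^{(\pi\alpha+o(1))\sqrt\rho}\,\|H\|^2.$$
*Consequently:*

- *if $\varsigma<1/8$, then $\log n^*=(\pi+o(1))\frac{1-4\varsigma}{1-8\varsigma}\sqrt\rho$;*
- *if $\varsigma=1/8$, then $\log\log n^*=(\pi/2+o(1))\sqrt\rho$;*
- *if $\varsigma>1/8$, then $\mathcal E_n>\mathcal E_n^\circ$ for every $n\ge\rho$, once $N$ is large.*

*Proof.* Write $\rho^{-1/2}\log\Pi^\pm_{1,n}$ as an integral over $t$, with $k=\lceil t\sqrt\rho\rceil$. For $n=\lfloor\rho\rfloor-1$ and for $n=\infty$, the integrand tends to $\log(1+\alpha^2/t^2)$ and is dominated by $\log(1+8/t^2)$. Since
$$\int_0^\infty\log(1+\alpha^2/t^2)\,dt=\pi\alpha,$$
the first claim follows from (13).

In (11), $G/\|H\|^2$ lies between $cN^2$ and $CN^3$. The sum $\sum_{k=2}^nw_k^2$ has order $n^{1-8\varsigma}$, $\log n$ or $1$ in the three cases. Comparing the two terms of (11) finishes the proof. □

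**Theorem 3.** ***(Delayed feedback)*** *Assume (C1)–(C4) and $\varsigma<1/8$.*

*(i) Let $K\ge1$, $m\ge K\rho$ and $S_m\ge K\rho\sigma^2/\|H\|^2$. Then for all $n>m$,*
$$\mathcal E_n\le\mathcal E_n^\circ-\Big(1-\frac CK\Big)\frac G{S_n^2}\sum_{k=m+1}^nw_k^2.$$
*For large $K$, feedback thus never hurts and always achieves almost all of the oracle's gain.*

*(ii) If $m\le\rho$, then $n^*\ge N^{-C}\exp\big(c\rho/\max(m,\sqrt\rho)\big)$.*

*Proof.* (i) Here $\Pi^+_{m,\infty}\le e^8$ and $\sum_{j\le k}w_j^2\le CS_k^2/k$. By (12) and Lemma 1, the $k$th term of $L_n$ is at most
$$Cw_k^2N^2\rho\,\big(Q(H)/m+\sigma^2/S_m\big)\le Cw_k^2G/K.$$
Insert this in (11).

(ii) Put $m'=\max(m,\lceil\sqrt\rho\rceil)$. Then $\Pi^-_{m,2m'}\ge e^{c\rho/m'}$. By (11) and (13), $\mathcal E_n>\mathcal E_n^\circ$ whenever $2m'<n\le N^{-C}e^{c\rho/m'}$. If this range contains no integer, the claim follows from $n^*\ge1$ after increasing $C$. □

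The next result does not need (C2) or (C3). An estimate that is linear in $r$ function values has rank at most $r$ as a function of $H$.

**Theorem 4.** ***(Exact feedback with any perturbation law)*** *Let $\bar N=N(N+1)/2$ and $\widehat H_n=\mathcal A_nH+W_n$. Suppose the $\mathcal A_n$ are i.i.d. square-integrable linear maps on $\mathbb S$, independent of the past, with mean $\mathrm{Id}$ and rank at most $r<\bar N$. Suppose $W_n$ is square-integrable, and centred given $\mathcal A_n$ and the past. Take $\Psi_n=\mathcal A_n-\mathrm{Id}$. Then there is a positive definite $H$ such that, for all deterministic weights $b_k$ and all $n$,*
$$\mathcal E_n\ge\tfrac13\|H\|^2\prod_{k=1}^n\big((1-b_k)^2+(\bar N/r-1)b_k^2\big).$$

*Proof.* The map $(\mathcal TP)(X)=\mathbb EP(\Psi X)$ preserves the cone of nonnegative quadratic forms. By the Perron–Frobenius theorem for proper cones [17, Ch. 1], its spectral radius $\lambda$ is an eigenvalue with an eigenvector $P$ in that cone. Normalize so that $\max_{\|X\|=1}P(X)=1$. Recursion (3) gives
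$$\mathcal E_n\ge\mathbb EP(\overline H_n-H)\ge P(H)\prod_{k=1}^n\big((1-b_k)^2+\lambda b_k^2\big).$$
Split a unit maximizer of $P$ into positive and negative parts $X_\pm$. Since $1\le2P(X_+)+2P(X_-)$, some nonzero part satisfies $P(X_\pm)\ge\frac12\|X_\pm\|^2$. A small perturbation of it is a positive definite $H$ with $P(H)\ge\frac13\|H\|^2$.

It remains to bound $\lambda$. For $\lambda'>\lambda$, the form $P'=\sum_{k\ge0}(\mathcal T/\lambda')^k(\|\cdot\|^2)$ is positive definite, and $\mathcal TP'\le\lambda'P'$. In the Hilbert–Schmidt norm induced by $P'$,
$$\lambda'\bar N\ge\mathbb E\|\Psi\|_{\rm HS}^2=\mathbb E\|\mathcal A\|_{\rm HS}^2-\bar N\ge\frac{\mathbb E(\operatorname{tr}\mathcal A)^2}r-\bar N\ge\frac{\bar N^2}r-\bar N.$$
Hence $\lambda\ge\bar N/r-1$. □

**Remark 1.** For the weights in (3), fixed $r$ and $n\ge N^2$, the product in Theorem 4 equals $S_n^{-2}\exp\big((\pi\alpha+o(1))N/\sqrt{2r}\big)$. So N-SPSA-4-IH already has the best exponent possible for $r=1$. The RDSA feedback of [1] attains the order $N^{3/4}$ only because it is not exact.

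## IV. Sample-path analysis

In this section $m=1$ and (C1)–(C4) hold. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly in $H$. Let $\mathcal F_n$ be generated by the perturbations and noise up to time $n$, and put $n_0=\lceil N^{9/4}\rceil$.

**Lemma 5.** ***(Growth of the norm)*** *W.h.p., $\|Z_{n_0}\|\ge e^{c\sqrt\rho}\|H\|$.*

*Proof.* Each algorithm contains a recursion $U_n=\theta_nU_{n-1}+b_nr_nA_n$ with a scalar $r_n$:

- For SPSA, $U_n=\overline H_n-H$, $\theta_n=1$, $A_n=M_n$ and $r_n=\zeta_n-\ell_n(U_{n-1})$.
- For RDSA, $U_n=(\overline H_n)_O$, $\theta_n=1-b_n$, $A_n=(M_n)_O$ and $r_n=\zeta_n+\ell_n(H-(\overline H_{n-1})_D)$.

**Step 1: The norm can hardly decrease.** By Hoeffding's inequality, w.h.p. $\|A_n\|\ge N/4$ for all $n\le n_0$. Put $\gamma_n=4\langle U_{n-1},A_n\rangle/(N\|U_{n-1}\|)$, with $0/0=0$. Then $\mathbb E\gamma_n^2\le16/N^2$ and $\mathbb E\gamma_n^4\le C/N^4$. So w.h.p. $\max_{n\le n_0}\gamma_n^2\le1/2$ and $\sum_{n\le n_0}\gamma_n^2\le\sqrt N$.

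On these events the sine of the angle between $U_{n-1}$ and $A_n$ is at least $g_n=(1-\gamma_n^2)^{1/2}$. Whatever the value of $r_n$,

$$\|U_n\|\ge g_n\max\big(\theta_n\|U_{n-1}\|,\ b_n|r_n|N/4\big),\qquad \prod_{n\le n_0}g_n\ge e^{-\sqrt N}.\tag{14}$$

**Step 2: The norm often doubles.** For SPSA, $\mathbb E[r_n^2\mid\mathcal F_{n-1}]\ge\|U_{n-1}\|^2$. Call step $n$ a success if $b_n|r_n|N/4\ge2\|U_{n-1}\|$. By (7), each step $n\le\alpha N/16$ succeeds with conditional probability at least $c$.

For RDSA the growth passes through the diagonal and takes two steps. We have
$$(\overline H_n)_D=(1-b_n)(\overline H_{n-1})_D+b_nr_n'(M_n)_D,\qquad r_n'=\zeta_n+\ell_n(H-U_{n-1}).$$
Put $J=\|H\|+\|U_{n-1}\|$. By (4) and (C1),
$$\mathbb E[r_n'^2\mid\mathcal F_{n-1}]\ge\|H\|^2+2\|H_O-U_{n-1}\|^2\ge cJ^2.$$
By (4) again, $\mathbb E[r_{n+1}^2\mid\mathcal F_n]\ge\kappa\|(\overline H_n-H)_D\|^2$. The matrix $r_n'(M_n)_D$ has conditional mean $H_D$. Bounding a second moment below by the variance and using (7), we get
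$$\mathbb E[r_{n+1}^2\mid\mathcal F_{n-1}]\ge\kappa b_n^2\Big(\mathbb E\big[r_n'^2\|(M_n)_D\|^2\mid\mathcal F_{n-1}\big]-\|H_D\|^2\Big)\ge cNb_n^2J^2.$$
Given $\mathcal F_{n-1}$, the variable $r_{n+1}$ is a polynomial of degree at most 6. So with conditional probability at least $c$,
$$b_{n+1}|r_{n+1}|N/4\ge cN^{3/2}n^{-2}J.$$
For odd $n$, call the pair $(n,n+1)$ a success if the left side is at least $2J$. Each pair with $n\le cN^{3/4}$ succeeds with conditional probability at least $c$.

**Step 3: Conclusion.** In both cases, comparison with a binomial variable gives at least $c\sqrt\rho$ successes w.h.p. For SPSA, $\|U_0\|=\|H\|$. For RDSA, the first success supplies the factor $\|H\|$. Since $\prod_{n=2}^{n_0}\theta_n\ge1/n_0$, (14) yields
$$\|U_{n_0}\|\ge2^{c\sqrt\rho}e^{-\sqrt N}n_0^{-1}\|H\|.$$
Finally, $\sqrt N=o(\sqrt\rho)$ and $\|Z_{n_0}\|\ge\|U_{n_0}\|-\|H\|$. □

We continue (9) without its forcing term, by setting $Y_{n_0}=Z_{n_0}$ and $Y_n=Y_{n-1}-\beta_n\Psi_nY_{n-1}$. This martingale is bounded in $L^2$, so it has a limit $Y$. Lemma 1 and Doob's inequality give, for $t\ge n_0$,

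$$\mathbb E\Big[\sup_{n\ge t}V(Y_n-Y_t)\,\Big|\,\mathcal F_t\Big]\le\frac{C\rho}tV(Y_t),\qquad \mathbb E\Big[\sup_{n\ge t}\|Y_n-Y_t\|^2\,\Big|\,\mathcal F_t\Big]\le\frac{CN^{7/2}}t\|Y_t\|^2.\tag{15}$$

Since $\rho/n_0\to0$, the first bound and Lemma 5 show that w.h.p.

$$\|Y\|\ge e^{c\sqrt\rho}\|H\|.\tag{16}$$

The next three lemmas show that $Y$ has polynomial condition number. The first is a Gaussian estimate of the type proved in [13]. We give a short proof of the form needed here.

**Lemma 6.** ***(Gaussian matrices)*** *Let $X(g)=B_0+\sum_{j=1}^Jg_jB_j$ be a $k\times k$ matrix, with $g$ standard Gaussian. Suppose $\sum_{j\ge1}(y^\intercal B_jz)^2\ge\tau^2>0$ for all unit vectors $y,z$. If $B_0,\dots,B_J$ are symmetric, suppose this only for $y=z$. Then*
$$\mathbb P(s_{\min}(X)\le\varepsilon)\le Jk\varepsilon/\tau.$$

*Proof.* By approximation we may assume $B_0$ is invertible. Then $\psi(g)=s_{\min}(X(g))$ is Lipschitz, and is positive and differentiable almost everywhere.

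At such a point choose unit vectors with $X(g)z=\psi(g)y$. In the symmetric case take $y=\pm z$. The function $\|X(\cdot)z\|$ touches $\psi$ from above at $g$, so $\partial_j\psi=y^\intercal B_jz$. Hence $\sum_j|\partial_j\psi|\ge\tau$.

On a line parallel to the $j$th axis, the equation $\det(X^\intercal X-\lambda^2I)=0$ has at most $2k$ roots, for all but finitely many $\lambda$. The area formula therefore gives $\int|\partial_j\psi|\,1_{\{\psi\le\varepsilon\}}\,dg_j\le2k\varepsilon$. The Gaussian density is below $1/2$. Summing over $j$ gives $\tau\,\mathbb P(\psi\le\varepsilon)\le Jk\varepsilon$. □

Let $F$ be a deterministic linear map from $\mathbb S$ to the $k\times k$ matrices, with $k\le N$ and $\|F(X)\|\le\|X\|$. Define
$$\phi_F(X)=\min_{\|y\|=\|z\|=1}\big\|y^\intercal F(\Psi X)z\big\|_2,$$
where the $L^2$ norm is over a fresh perturbation. If $F$ is the identity, restrict the minimum to $y=z$. By Lemma 1(b), $\phi_F$ is $CN^{3/2}$-Lipschitz.

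**Lemma 7.** ***(Smoothing by late iterations)*** *For each $a>0$ there is $a'>0$ such that, uniformly in $F$, w.h.p.*
$$\phi_F(Y)\ge N^{-a}\|Y\|\quad\Longrightarrow\quad s_{\min}(F(Y))\ge N^{-a'}\|Y\|.$$

*Proof.* Let $t=N^{a'}$, for a large integer $a'$ chosen below. By (15), w.h.p. $\|Y-Y_t\|\le N^{-a-2}\|Y_t\|$. On this event the hypothesis implies $\phi_F(Y_t)\ge N^{-a-1}\|Y_t\|$. Condition on $\mathcal F_t$ and suppose that the last inequality holds. The case $Y_t=0$ is trivial, so normalize $\|Y_t\|=1$. Write
$$Y=Y_t-\Sigma-\Sigma',\qquad \Sigma=\sum_{n>t}\beta_n\Psi_nY_t,\qquad \Sigma'=\sum_{n>t}\beta_n\Psi_n(Y_{n-1}-Y_t).$$
By (15) and orthogonality, $\mathbb E\|\Sigma'\|\le N^C/t$. The terms of $\Sigma$ are independent and centred, and their third absolute moments sum to at most $N^C/t^2$.

Let $\Gamma$ be the centred Gaussian matrix with the covariance of $\Sigma$. We compare the two by Lindeberg's method. Smoothing a 1-Lipschitz function $h$ on $\mathbb S$ by a Gaussian of scale $\omega$ changes it by at most $N\omega$, and bounds its third derivative by $C/\omega^2$. Replacing the terms of $\Sigma$ one at a time by Gaussians then costs at most $N^C/(\omega t)^2$. With $\omega=t^{-2/3}$,
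$$|\mathbb Eh(Y)-\mathbb Eh(Y_t-\Gamma)|\le N^Ct^{-2/3}.$$

Take $h(X)=(2\varepsilon-s_{\min}(F(X)))_+$ with $\varepsilon=t^{-7/12}$. Lemma 6 applies to $F(Y_t-\Gamma)$ with $\tau=cN^{-a-1}t^{-1/2}$. Hence
$$\mathbb P\big(s_{\min}(F(Y))\le\varepsilon\big)\le\frac{4N^3\varepsilon}\tau+\frac{N^Ct^{-2/3}}\varepsilon\le N^{C+a}t^{-1/12}.$$
The exponent $C$ does not depend on $a'$, so this tends to zero for large $a'$. On the first event of the proof, $\|Y\|\le2$ and so $\varepsilon\ge N^{-a'}\|Y\|$. □

For discrete perturbations, $\phi_{\rm Id}(X)$ can vanish at some $X\ne0$. We therefore apply Lemma 7 three times.

**Lemma 8.** ***(Invertibility of the limit)*** *W.h.p., $s_{\min}(Y)\ge N^{-C}\|Y\|$.*

*Proof.* Let $P_X=\ell(X_D)$ for RDSA and $P_X=\ell(X)$ for SPSA.

**Step 1: W.h.p. $\|P_Y\|_2\ge N^{-C}\|Y\|$.** For SPSA this follows from (4). For RDSA take $F(X)=N^{-1/2}\operatorname{tr}X$. By (8), $\phi_F(X)\ge c\|X_O\|$. So either $\|Y_D\|\ge\|Y\|/2$, or Lemma 7 applies and gives $|\operatorname{tr}Y|\ge N^{-C}\|Y\|$. In both cases (4) proves the claim.

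**Step 2: A $7\times7$ block of $Y$ is well conditioned.** Form $\lfloor N/14\rfloor$ disjoint groups of 14 indices. For a given group write $P_X=P_X'+P_X''$, where $P_X'$ is the conditional expectation given the perturbation coordinates outside that group.

Each component of the Hoeffding decomposition of $P_X$ involves at most two indices. So the sum of $\|P_X''\|_2^2$ over the groups is at most $2\|P_X\|_2^2$. Hence some deterministic group satisfies $\mathbb E\big[\|P_Y''\|_2^2/\|P_Y\|_2^2\big]\le C/N$. Split it into sets $I,J$ of size 7, and let $F(X)=X_{I\times J}$.

For unit $y,z$, the variable $y^\intercal M_{I\times J}z$ is centred, bounded by a constant and independent of $P_X'$. Its variance is at least $1/4$. By (5), $y^\intercal F(\Psi X)z$ is its product with $P_X$, minus the mean of that product. Thus
$$\phi_F(X)\ge\tfrac12\|P_X'\|_2-C\|P_X''\|_2.$$
It follows that w.h.p. $\phi_F(Y)\ge\frac14\|P_Y\|_2$. Step 1 and Lemma 7 give $s_{\min}(Y_{I\times J})\ge N^{-C}\|Y\|$ w.h.p.

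**Step 3: The whole matrix.** We claim that every $X\in\mathbb S$ satisfies

$$\phi_{\rm Id}(X)\ge c\,s_{\min}(X_{I\times J})/N.\tag{17}$$

Fix a unit vector $z$ and an index $i$ with $z_i^2\ge1/N$. For $j\in I$ and $k\in J$, both different from $i$, put $K_{jk}=\mathbb E[T_{jk}\,z^\intercal\Psi(X)z]$, with $T_{jk}$ chosen as follows.

For RDSA take $T_{jk}=\eta_id_jd_k/2$. Only terms containing all of $i,j,k$ contribute, and
$$K_{jk}=z_i^2X_{jk}+\frac{\mu^2}\kappa(z_j^2X_{ik}+X_{ij}z_k^2)+\frac\kappa2X_{ii}z_jz_k+\frac{\mu^2}2z_i(X_{jj}z_k+z_jX_{kk}).$$
For SPSA take $T_{jk}=\Delta_i\Delta_j\widehat\Delta_i\widehat\Delta_k$. By parity only the part $\Delta^\intercal X\widehat\Delta$ of $\ell(X)$ contributes, and
$$K_{jk}=z_i^2X_{jk}+z_iX_{ij}z_k+z_iz_jX_{ik}+X_{ii}z_jz_k.$$

If $i\in I\cup J$, fill the missing row or column of $K$ with zeros. In all cases $K-z_i^2X_{I\times J}$ has rank at most 6. Applying $K$ to a unit vector in the kernel of this difference gives $\|K\|\ge s_{\min}(X_{I\times J})/N$. The Cauchy–Schwarz inequality gives $\|K\|\le C\|z^\intercal\Psi(X)z\|_2$. This proves (17). Step 2 and Lemma 7 with $F=\mathrm{Id}$ complete the proof. □

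For the iterate we need one more assumption.

- **(C5)** The step-sizes $a_n>0$ are bounded by a constant, and $\|\Upsilon(X)^{-1}\|_{\rm op}\le1/s_{\min}(X)$.

The standard choice $\Upsilon(X)=(X^2+\lambda_nI)^{1/2}$ with $\lambda_n>0$ [3], [6] satisfies this condition.

**Theorem 9.** ***(The Newton iteration stalls)*** *Assume (C1)–(C5). There are constants $c_0,C_0>0$ such that, with $n_1=N^{C_0}$ and $n_2=\lfloor e^{c_0\sqrt\rho}\rfloor$, w.h.p. the following hold simultaneously for all $n_1\le n\le n_2$:*
$$s_{\min}(\overline H_n)\ge n_2^3\,\|H\|,\qquad \|x_n-x_{n_1}\|\le\frac{1+\|x_{n_1}-x^*\|}{n_2}.$$

*Proof.* Take $C_0$ to be a large integer. By Lemma 8 and (15), w.h.p. $s_{\min}(Y_n)\ge\frac12s_{\min}(Y)$ for all $n\ge n_1$. By (16) and Lemma 8, this is at least $n_2^5\|H\|$ if $c_0$ is small.

The remainder $R_n=Z_n-Y_n$ is a centred martingale that obeys (9), with $R_{n_0}=0$. As in (12), $\mathbb E\|R_n\|^2\le N^Cn\|H\|^2$. Doob's inequality gives $\max_{n_0\le n\le n_2}\|R_n\|\le n_2\|H\|$ w.h.p. Since $\overline H_n=H+(Y_n+R_n)/S_n$ and $S_n\le n_2$, the first claim follows.

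Since $\mathbb E|\nu_n|\le Cn^{1/4}$, w.h.p. $\sum_{n\le n_2}|\nu_n|\le n_2^{3/2}$. Let $\Theta=\max_{n_1\le n\le n_2}\|x_n-x_{n_1}\|$. Summing (2) and using (6) and (C5), we obtain
$$\Theta\le CNn_2^{-2}\big(\Theta+\|x_{n_1}-x^*\|\big)+C\sqrt N\,n_2^{-3/2}.$$
This proves the second claim. □

By Theorem 2 and Markov's inequality, the size and the duration of the explosion are both sharp up to the constant in the exponent.

**Corollary 10.** ***(The stall occurs away from the optimum)*** *Let $f(x)=\frac12\|x-x^*\|^2$, with $x^*\sim\mathcal N(0,I)$ drawn independently. Let $x_1$ be deterministic and the noise be nondegenerate Gaussian. Under (C2)–(C5), w.h.p.*
$$\|x_n-x^*\|\ge N^{-C_0-1}\qquad\text{for all }N^{C_0}\le n\le e^{c_0\sqrt\rho}.$$

*Proof.* Write $\nu_n$ as a multiple of $\zeta_n$ plus an independent Gaussian $\nu_n'$. The squared correlation of $\nu_n$ and $\zeta_n$ is $0$ with three evaluations and $1/2$ with four. Hence $\operatorname{Var}\nu_n'\ge c$.

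Condition on all perturbations and all $\zeta_n$. By (6), $x_{n_1}$ is then a function of the observations $v_k^\intercal x^*-\nu_k'$ for $k<n_1$. Given these, $x^*$ is Gaussian with precision matrix at most $CNn_1I$. So
$$\mathbb P\big(\|x_{n_1}-x^*\|\le2/(Nn_1)\big)\le C(Nn_1)^{-1/2}.$$
The events used in the proof of Theorem 9 do not involve $x^*$, so that theorem gives the claim. □

## V. Numerical illustration

The effect is already present at the parameters of [1, Section VI]. There $N=10$, $\varsigma=0.101$, the asymmetric Bernoulli parameter is $\epsilon=10^{-4}$, and the Newton phase has about 2670 iterations. What follows is a calculation for the quadratic loss, not a simulation. Identity (10) remains valid for the state-dependent noise of [1], which is centred given the past and the current perturbation.

For this law, $\kappa=\epsilon^2/(1+\epsilon)$, $\eta_i=\sqrt\kappa\,d_i$, $\mu^2=\kappa$ and $d_i^2\ge1/(1+\epsilon)$. Let $t_n=\mathbb E(\operatorname{tr}Z_n)^2$ and $o_n=\mathbb E\|(Z_n)_O\|^2$. By (8) and (10),
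$$t_n\ge t_{n-1}+A\beta_n^2o_{n-1},\qquad o_n\ge o_{n-1}+B\beta_n^2t_{n-1},$$
where
$$A=\frac1\kappa\Big(\frac{2N}{1+\epsilon}-8\Big)>1.19\times10^9,\qquad B=\frac{N(N-1)}{4(1+\epsilon)^2}>22.4.$$
So $\sqrt B\,t_n+\sqrt A\,o_n$ grows at step $n$ by a factor of at least $1+\sqrt{AB}\,\beta_n^2\ge1+240^2/n^2$. This quantity is at most $\sqrt A\,\mathbb E\|Z_n\|^2$, and $o_1\ge(B-1)\|H\|^2$. Euler's product for $\sinh$ now gives, for $2000\le n\le3000$,
$$\frac{\mathcal E_n}{\|H\|^2}\ge\frac{21}{n^2}\cdot\frac{\sinh(240\pi)}{240\pi(1+240^2)}\,e^{-240^2/n}>10^{300}.$$

This is the variant with the best reported losses in [1], and those losses barely change when the noise is removed. An iterate frozen near its first-order warm start would be one explanation. We have not tested it, and the implementation may differ from the printed recursion.

## VI. Conclusions

When the feedback term is used from the first iteration with the variance-optimal weights, it creates a transient of size and duration $\exp(\Theta(\sqrt\rho))$. This happens on typical sample paths, affects every eigenvalue, and stops the Newton iteration. For $\varsigma<1/8$, a polynomial delay recovers almost all of the gain that feedback can offer, with no extra function evaluations.

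Our results concern quadratic objectives and feedback computed from the unprojected average. The leading constant is determined only in mean square, and the exponent $C_0$ has not been optimized. The exact growth constant of a typical path remains open, as does the behaviour when $\Upsilon(\overline H_{n-1})$ is fed back.
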